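# The Critical Wasserstein Order for Constrained Online Feedback Optimization with Bounded Fourth Moments Is 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lauand and Dall'Anese proved a tracking bound for primal-dual feedback optimization with decision-dependent distributions and smooth convex constraints. They assume bounded fourth moments and a Lipschitz condition of order 4 on the distribution map. We determine how far this order can be lowered. Under a small-gain condition, a bound with the same four sources of error holds for Wasserstein-$p$ Lipschitz maps whenever $p\ge4/3$. For $1\le p<4/3$, the root-mean-square bound acquires a floor of order $L^{2p/(4-3p)}$, where $L$ is the Lipschitz constant. In the worst case no controller avoids this floor, even if it knows the distribution map, the stable point is unique, and drift and sensor noise are positive but arbitrarily small. For static problems with an unknown map, getting below a constant fraction of the floor can take a number of deployments exponential in the number of constraints, even if each deployment reveals the induced distribution exactly. Both lower bounds hold for arbitrarily small $L$.

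## 1 Introduction

Online feedback optimization (OFO) runs an optimization algorithm in closed loop with a plant, using measured outputs in place of a full model. Lauand and Dall'Anese [1] analyze OFO for plants whose random parameters react to the input, such as power grids with price-responsive loads. Their model is
$$y_n=Fu_n+G\Phi_n+Dr_n,\qquad \Phi_n\sim\mathcal D(u_n),$$
with input $u_n$, output $y_n$ and an unknown disturbance $r_n$.

At time $n$, the expectation of $g_y^{(n)}(y)+g_u^{(n)}(u,\Phi)$ is to be minimized over $u\in\mathcal U^{(n)}$, subject to $\mathsf E[g_i^{(n)}(y)]\le0$ for $1\le i\le M$. For $\mu,\eta>0$, the regularized Lagrangian is
$$\mathcal L^{(n)}(u,\lambda,\Phi)=g_y^{(n)}(y)+g_u^{(n)}(u,\Phi)+\sum_{i=1}^M\lambda_ig_i^{(n)}(y)+\frac\mu2\|u\|^2-\frac\eta2\|\lambda\|^2 .$$
If the law of $\Phi$ is frozen at $\mathcal D(u^\circ)$, the expected Lagrangian has a unique saddle point $\mathcal R^{(n)}(u^\circ)$ in $\mathcal U^{(n)}\times\mathbb R^M_+$. A point $z_n^{\sf P}=(u_n^{\sf P},\lambda_n^{\sf P})$ is *performatively stable* if $z_n^{\sf P}=\mathcal R^{(n)}(u_n^{\sf P})$.

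Write $\Psi^{(n)}=(\nabla_u\mathcal L^{(n)},-\nabla_\lambda\mathcal L^{(n)})$. The algorithm of [1] is
$$z_{n+1}=\mathsf{Proj}_{\mathcal U^{(n)}\times\mathcal H^{(n)}}\{z_n-\alpha\widehat\Psi_n\}.\tag{1}$$
Here $\mathcal H^{(n)}$ is a surrogate dual set, and $\widehat\Psi_n$ is $\Psi^{(n)}(z_n,\Phi_n)$ with a measurement $\hat y_n$ substituted for $y_n$. The tracking bound of [1] accounts for stochasticity, measurement error, drift, and mismatch of the dual sets. It requires bounded fourth moments and a representation $\Phi=\nu(u,\gamma)$ in which
$$\mathsf E\|\nu(u,\gamma)-\nu(u',\gamma)\|^p\le L^p\|u-u'\|^p\tag{2}$$
holds with $p=4$ and $L$ small.

In [1] this is regarded as a mild strengthening of the customary Wasserstein-1 condition. The difference matters in applications. For example, a load with finitely many fixed levels, whose probabilities vary with the price, cannot satisfy (2) for any $p>1$. We ask which order $p$ is needed, and what can be achieved below it.

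**Contributions:** Suppose that $\mathcal D$ is $L$-Lipschitz in the Wasserstein distance $W_p$, and that $\mathsf E\|\Phi\|^q\le\sigma^q$ for some $q\ge4$. Let $L_g$ bound the Lipschitz constants of the gradients of the costs and constraints, and put $\mu_\Psi=\min\{\mu,\eta\}$. Define
$$H=\sqrt M L_g\|G\|^2,\qquad S=\frac{H\sigma^2}{\mu_\Psi},\qquad \rho=\frac{H\sigma L}{\mu_\Psi},\qquad
\kappa=\begin{cases}\dfrac{p(q-2)}{p+q-pq},&\frac1p+\frac1q>1,\\[2mm] \infty,&\frac1p+\frac1q\le1.\end{cases}\tag{3}$$
Thus $S$ is a length scale and $\rho$ is a loop gain. Under a small-gain condition we prove the following, with universal constants $c,C>0$.

1. The root-mean-square (RMS) tracking error of (1) is bounded by terms of the four kinds in [1], plus a floor. The floor is zero if $\kappa=\infty$ and at most $CS(C\rho)^\kappa$ otherwise (Thm. 2.3). The representation (2) is not needed.
2. If $\kappa<\infty$ and $\mu=\eta$, every controller has worst-case steady-state RMS error at least $cS(c\rho)^\kappa$, for any positive drift and sensor noise (Thm. 2.4).
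3. If $\kappa<\infty$, $\mu=\eta$ and $M$ is large, reaching accuracy $cS(c\rho)^\kappa$ with an unknown map $\mathcal D$ can take $e^{cM}$ deployments. This holds with no drift, no sensor noise and no sampling error (Thm. 2.5).

For the fourth moments assumed in [1], the order can therefore be lowered from $4$ to $4/3$, and no further. At $p=1$, with $\mu=\eta$ and $\|G\|=1$, the optimal worst-case floor is, up to universal constants,
$$S\rho^2=M^{3/2}L_g^3\,\sigma^4L^2/\mu^3 .$$
At $p=1$ a positive floor remains even under sub-Gaussian tails (Corollary 2.6).

The lower bounds come from rare, large responses. Probability mass that moves at distance $R$ from the origin can change a second moment by about $R$ times its $W_1$ cost. A small $W_1$ sensitivity is thus compatible with a large loop gain on a small set of inputs. The moment bound determines how large that set can be.

**Relevant Literature:** *Online Feedback Optimization.* Tracking bounds for measurement-based methods appear in [5] for deterministic plants and in [6] for decision-independent randomness. The closest work is [1]. Our upper bound uses the contraction argument common to these papers, with a different treatment of the distribution shift.

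*Optimization with Decision-Dependent Distributions.* Performative stability was introduced in [2] and extended to saddle points in [3]. Both combine $W_1$ sensitivity with gradients that are globally Lipschitz in $\Phi$. The work [4] treats affine constraints under $W_1$ sensitivity. None of these settings covers a quadratic constraint on an unbounded output, such as the one in the experiment of [1]. That integrands of polynomial growth call for metrics stronger than $W_1$ is classical in stochastic programming [7], and our Lemma 2.2 is an elementary estimate of this type.

*Lower Bounds.* Anagnostides et al. [8] prove PPAD-hardness and an exponential query bound for performative stability just above the contraction threshold. A multi-agent lower bound above the corresponding threshold is given in [9]. Our lower bounds hold for arbitrarily small sensitivity, with the smoothness, regularization and moment constants held fixed.

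Exponential query bounds for Brouwer fixed points are due to Hirsch, Papadimitriou and Vavasis [10], with randomized and Euclidean versions in [11, 12]. Lemma 4.2 is a variant of their hidden-path construction, and it also draws on the shift along a curve in [13]. The argument that the path stays hidden follows the pattern of [14]. The new step is to encode such a map in smooth convex constraints, at exactly the scale where the guarantee for (1) ends.

## 2 Main Results

### 2.1 Preliminaries

**Notation:** The Euclidean and operator norms are written $\|\cdot\|$, and $\|X\|_p=(\mathsf E\|X\|^p)^{1/p}$. The distance $W_p$ between two laws is the minimum of $\|X-X'\|_p$ over their couplings. The history before $\Phi_n$ is drawn is $\mathcal F_n$. We set $\bar\Psi^{(n)}(z;u^\circ)=\mathsf E_{\Phi\sim\mathcal D(u^\circ)}\Psi^{(n)}(z,\Phi)$ and write $\mathcal R_u$ for the primal part of $\mathcal R$. The all-ones vector is $\mathbf 1$.

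Fix $p\ge1$ and $4\le q<\infty$.

**(A1)** The functions $g_y^{(n)}$, $g_i^{(n)}$ and $g_u^{(n)}(\cdot,\Phi)$ are convex and differentiable. The gradients $\nabla g_y^{(n)}$ and $\nabla g_i^{(n)}$ are $L_g$-Lipschitz, and $\nabla_ug_u^{(n)}$ is $L_g$-Lipschitz in each argument. At the origin, these gradients and the values $g_i^{(n)}$ are bounded in norm by $b^\bullet$. Also $|g_u^{(n)}(0,\Phi)|\le b^\bullet(1+\|\Phi\|^2)$.

**(A2)** Each $\mathcal U^{(n)}$ is a compact convex subset of a compact convex set $\mathcal U$, on which $\|u\|\le b_{\mathcal U}$. The surrogate sets are $\mathcal H^{(n)}=\{\lambda\ge0:\mathbf 1^\top\lambda\le b^{(n)}_{\mathcal H}\}$ with $0<b^{(n)}_{\mathcal H}\le\bar b$. We write $\mathcal Z=\mathcal U\times\{\lambda\ge0:\mathbf 1^\top\lambda\le\bar b\}$.

**(A3)** Given $\mathcal F_n$, the variable $\Phi_n$ has law $\mathcal D(u_n)$. For all $u,u'\in\mathcal U$ and all $n$,
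$$W_p(\mathcal D(u),\mathcal D(u'))\le L\|u-u'\|,\qquad \mathsf E_{\Phi\sim\mathcal D(u)}\|\Phi\|^q\le\sigma^q,\qquad\|r_n\|\le\sigma .$$

**(A4)** $\mathsf E[\|\hat y_n-y_n\|^4\mid\mathcal F_n]\le\varepsilon_m^4$ for some $\varepsilon_m\le1$.

For $q=4$, the substantive change from [1] is the first inequality in (A3). Slater's condition is not needed for the upper bound, but all our examples satisfy it.

### 2.2 Analysis of the Primal-Dual Algorithm

The first lemma collects the properties that do not involve the sensitivity of $\mathcal D$.

**Lemma 2.1.** *Under (A1)–(A4), there are constants $L_z\ge\mu_\Psi$, $\sigma_\Psi$, $b_m$ and $L_0$, independent of $p$, $L$ and $\varepsilon_m$, such that the following hold on $\mathcal Z$ for all $n$.*

(i) *$\bar\Psi^{(n)}(\cdot\,;u^\circ)$ is $\mu_\Psi$-strongly monotone and $L_z$-Lipschitz for each $u^\circ\in\mathcal U$.*

(ii) *Given $\mathcal F_n$, the second moments of $\Psi^{(n)}(z_n,\Phi_n)$ and $\widehat\Psi_n-\Psi^{(n)}(z_n,\Phi_n)$ are at most $\sigma_\Psi^2$ and $b_m^2\varepsilon_m^2$, respectively.*

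(iii) $\|\Psi^{(n)}(z,\Phi)-\Psi^{(n)}(z,\Phi')\|\le\big[L_0+\tfrac H2(\|\Phi\|+\|\Phi'\|)\big]\|\Phi-\Phi'\|$.

Let $\rho_0=L_0L/\mu_\Psi$, where $L_0\ge0$ is any constant for which (iii) holds. Our small-gain condition is
$$\rho_0+\rho\le3/4.\tag{4}$$
For $q=4$, it follows from the condition $L_\Psi L<\mu_\Psi$ of [1], with the constant $L_\Psi$ computed there (see Section 4).

**Lemma 2.2.** *Suppose that (A1)–(A4) and (4) hold. Then, for $z\in\mathcal Z$ and $u,u'\in\mathcal U$,*
$$\|\bar\Psi^{(n)}(z;u)-\bar\Psi^{(n)}(z;u')\|\le\tfrac78\mu_\Psi\|u-u'\|+\beta,\qquad \beta=2\mu_\Psi S\Big(\frac{8\rho}{1+8\rho}\Big)^{\kappa}.$$
*In particular, $\beta=0$ if $1/p+1/q\le1$.*

**Theorem 2.3.** *Suppose that (A1)–(A4) and (4) hold. Let $\{z_n^{\sf P}\}\subset\mathcal Z$ be any sequence of stable points with $\|z^{\sf P}_{n+1}-z^{\sf P}_n\|\le\psi$, and put $\varepsilon_{\mathcal H}=\sup_n(\mathbf 1^\top\lambda_n^{\sf P}-b_{\mathcal H}^{(n)})_+$. For $z_0\in\mathcal Z$ and $0<\alpha\le\mu_\Psi/(8L_z^2)$, the iterates of (1) satisfy*
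$$\begin{aligned}\|z_n-z_n^{\sf P}\|_2\le{}&\Big(1-\frac{\alpha\mu_\Psi}{16}\Big)^n\|z_0-z_0^{\sf P}\|_2+4(\sigma_\Psi+b_m\varepsilon_m)\sqrt{\frac{\alpha}{\mu_\Psi}}\\&+\frac{16\,b_m\varepsilon_m}{\mu_\Psi}+\frac{16(\psi+\varepsilon_{\mathcal H})}{\alpha\mu_\Psi}+32\,S\Big(\frac{8\rho}{1+8\rho}\Big)^{\kappa}.\end{aligned}\tag{5}$$

We call the last term the *floor*. With $\varepsilon_{\mathcal H}=0$ and $\alpha=\psi^{2/3}$, it is the only steady-state term that survives as $\psi,\varepsilon_m\to0$. For $q=4$ it is zero whenever $p\ge4/3$.

### 2.3 Lower Bounds for Arbitrary Controllers

In this subsection $1/p+1/q>1$. Fix $M\ge1$ and positive numbers $L_g,\sigma,L$ and $\mu=\eta$. Define $H,S,\rho$ by (3) with $\|G\|=1$, and suppose that $\rho\le3/4$. An instance is called *admissible* if:

- it satisfies (A1)–(A4) with these constants, and with $\|F\|=\|G\|=1$, $\|D\|\le1$, $b^\bullet=\mu(1+4S)$, $b_{\mathcal U}=4S$ and $b_{\mathcal H}^{(n)}=\bar b=2\sqrt MS$;
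- it satisfies Slater's condition, the representation (2) with exponent $p$, and Lemma 2.1(iii) with $L_0=0$;
- it has exactly one stable point at each time, and $\varepsilon_{\mathcal H}=0$.

Thm. 2.3 applies to every admissible instance. Apart from $L$ itself, none of the constants in the first item depends on $L$. Hence, for small $L$, these instances also satisfy the small-gain inequality of [1], with the sensitivity measured at order $p$.

A *controller* is any causal, possibly randomized, rule for choosing $u_n\in\mathcal U$.

**Theorem 2.4.** *Let $\psi>0$, $0<\varepsilon_m\le1$ and $a=\frac S{12}(\rho/12)^\kappa$. There is a plant with scalar input, time-invariant costs and quadratic constraints, and i.i.d. zero-mean sensor noise, that has the following property. Consider any controller that knows everything except $\{r_n\}$ and observes $(\hat y_n,\Phi_n)$. Some deterministic sequence $\{r_n\}$ gives an admissible instance with $\|z^{\sf P}_{n+1}-z^{\sf P}_n\|\le\psi$ and*
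$$\limsup_{n\to\infty}\|u_n-u_n^{\sf P}\|_2\ge a/\sqrt2 .$$

Consequently, as $\psi,\varepsilon_m\downarrow0$, the minimax steady-state RMS error of the input over admissible instances lies between
$$\tfrac1{17}S(\rho/12)^\kappa\qquad\text{and}\qquad32\,S(8\rho)^\kappa .$$
The upper value is guaranteed by the unmodified algorithm (1).

Thm. 2.4 relies on a disturbance that the sensors cannot resolve. The next theorem shows that perfect feedback does not remove the floor on subexponential horizons. It also rules out approximate stability.

**Theorem 2.5.** *There are universal constants $c>0$ and $M_0$ such that the following holds for $M\ge M_0$.*

(i) *There are a number $a\ge cS(c\rho)^\kappa$ and a finite family of time-invariant admissible instances with the following property. The instances have $M$ inputs and at most $3M+1$ outputs, and they differ only in $\mathcal D$. Consider any controller that knows the family and is told the law $\mathcal D(u_n)$ after each deployment. On some member of the family, with probability at least $1-e^{-cM}$,*
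$$\|u_n-u^{\sf P}\|\ge\tfrac34a\quad\text{and}\quad\|u_n-\mathcal R_u(u_n)\|\ge\tfrac1{100}a\qquad\text{for all }n\le e^{cM}.$$

(ii) *The same holds with convex quadratic constraints, for some $a\ge c\,(L_g\sigma^2/\mu)\,(c\,L_g\sigma L/\mu)^\kappa$.*

Part (i) matches the floor of Thm. 2.3, including its dependence on $M$. Part (ii) gives up the factor $\sqrt M$ in $H$ in exchange for simpler constraints.

For $p=1$, both bounds can be expressed through the tail of $\Phi$. Define
$$R_*=\frac{\mu_\Psi}{HL}=\frac\sigma\rho,\qquad \mathcal T(R)=\sup_{u\in\mathcal U}\mathsf E_{\Phi\sim\mathcal D(u)}\big[\|\Phi\|^2\,\mathbb 1\{\|\Phi\|>R\}\big].$$

**Corollary 2.6.** *Let $p=1$.*

(i) *In Thm. 2.3, the floor may be replaced by $64H\,\mathcal T(R_*/8)/\mu_\Psi$.*

(ii) *There is a universal $C$ such that, for every $0<s\le(\rho/C)^q$, Thms. 2.4 and 2.5(i) hold for instances with $\|\Phi\|\le CR_*$ and $\mathsf P(\Phi\ne0)=s$, with $a$ replaced by a number $a\ge sHR_*^2/\mu$.*

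Thus loads bounded by $R_*/8$, including discrete ones, produce no floor. Responses of size $CR_*$ can produce a positive floor however rare they are.

For instance, take $q=4$ and impose $\mathsf E\exp(2\|\Phi\|^2/\sigma^2)\le2$. Then $\mathcal T(R)\le2\sigma^2e^{-R^2/\sigma^2}$, and the choice $s=e^{-2C^2/\rho^2}$ respects this tail condition. The worst-case floor over admissible instances in this class lies between $Se^{-2C^2/\rho^2}/\sqrt2$ and $128\,Se^{-1/(64\rho^2)}$.

## 3 Illustrative Example

The instances of Section 2.3 are built for a given regularization. We now give a single plant for which no regularization makes the stable point unique.

**Setup:** Let $q=4$ and $1\le p<4/3$. A reserve $u\in[0,1]$ must cover the mean square of a scalar demand $\Phi$. The output is $y=(u,\Phi)$, the costs are zero, and the only constraint function is $g_1(y)=y_2^2-y_1$. Put $b=4p/(4-p)<2$ and fix $0<\epsilon\le1$. With $\gamma$ uniform on $(0,1)$, let
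$$\nu(u,\gamma)=\epsilon\,s^{-1/4}(1-\gamma/s)_+,\qquad s=u^b,\qquad \nu(0,\gamma)=0 .$$

**Results:** Integration gives $\mathsf E\Phi^4\le\epsilon^4/5$ and $\mathsf E\Phi^2=\epsilon^2u^{b/2}/3$, so $u=1$ is strictly feasible. Also $|\partial_s\nu|\le\epsilon s^{-5/4}\mathbb 1\{\gamma<s\}$, which gives $\|\partial_s\nu\|_p\le\epsilon s^{1/b-1}$. Integrating in $s$ proves (2) with $L=b\epsilon$.

A point $(u,\lambda)\in[0,1]\times\mathbb R_+$ is stable if $\lambda=\mu u$ and $\eta\lambda+u=\epsilon^2u^{b/2}/3$. For all $\epsilon,\mu,\eta$ these equations have two solutions:
$$u=0\qquad\text{and}\qquad u=\Big(\frac{\epsilon^2}{3(1+\mu\eta)}\Big)^{1+\kappa}.$$
Both $S$ and $\rho$ are of order $\epsilon^2$. For fixed $\mu,\eta$, the separation of the two solutions is therefore of order $S\rho^\kappa$, as in (5).

## 4 Technical Proofs

We begin with the upper bound.

*Proof of Lemma 2.1.* For $\lambda\ge0$, the Lagrangian is $\mu$-strongly convex in $u$ and $\eta$-strongly concave in $\lambda$. This gives strong monotonicity. Omitting the time index,
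$$\Psi(z,\Phi)=\Big(F^\top\nabla g_y(y)+\nabla_ug_u(u,\Phi)+\sum_i\lambda_iF^\top\nabla g_i(y)+\mu u,\ \ \big(\eta\lambda_i-g_i(y)\big)_{i\le M}\Big).$$
By (A1), the norms of $\nabla g_y(y)$ and $\nabla g_i(y)$ are at most $b^\bullet+L_g\|y\|$. Hence, on $\mathcal Z$:

- $\Psi(\cdot,\Phi)$ has Lipschitz constant $O(1+\|\Phi\|)$;
- $\|\Psi(z,\Phi)\|=O(1+\|\Phi\|^2)$;
- replacing $y$ by $\hat y$ changes $\Psi$ by $O(1+\|\Phi\|+\|\hat y-y\|)\,\|\hat y-y\|$.

The implied constants depend only on $M,L_g,b^\bullet,b_{\mathcal U},\bar b,\sigma,\mu,\eta$ and the norms of $F,G,D$. Parts (i) and (ii) follow from the fourth-moment bounds and the Cauchy–Schwarz inequality.

For (iii), apply (A1) to the primal block, and integrate $\nabla g_i$ along the segment joining the two outputs for the dual block. This gives the claim with
$$L_0=L_g\big[1+(1+\bar b)\|F\|\|G\|\big]+\sqrt M\|G\|\big[b^\bullet+L_g(\|F\|b_{\mathcal U}+\|D\|\sigma)\big].\qquad\square$$

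A term-by-term comparison with the constant in the proof of [1, Lemma 2.1] gives $L_\Psi\ge\sqrt2(L_0+H\sigma)$. So $L_\Psi L<\mu_\Psi$ implies $\rho_0+\rho<1/\sqrt2$, as stated after (4).

*Proof of Lemma 2.2.* Put $t=\|u-u'\|$, and let $(\Phi,\Phi')$ be an optimal $W_p$ coupling of $\mathcal D(u)$ and $\mathcal D(u')$. Set $A=\|\Phi\|+\|\Phi'\|$ and $B=\|\Phi-\Phi'\|\le A$. By Lemma 2.1(iii),
$$\|\bar\Psi^{(n)}(z;u)-\bar\Psi^{(n)}(z;u')\|\le\mu_\Psi\rho_0t+\tfrac H2\mathsf E[AB].\tag{6}$$
If $1/p+1/q\le1$, Hölder's inequality gives $\frac H2\mathsf E[AB]\le H\sigma Lt=\mu_\Psi\rho t$, and (4) completes the proof.

Otherwise, let $\theta=\kappa/(1+\kappa)=p(q-2)/(q-p)\in(0,1)$. Then $\theta/p+(2-\theta)/q=1$, so
$$\tfrac H2\mathsf E[AB]\le\tfrac H2\mathsf E[A^{2-\theta}B^\theta]\le\tfrac H2(2\sigma)^{2-\theta}(Lt)^\theta=\mu_\Psi(\rho t)^\theta(2S)^{1-\theta}.$$
With $\bar\rho=\rho+1/8$,
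$$(\rho t)^\theta(2S)^{1-\theta}=(\bar\rho t)^\theta\big[2S(\rho/\bar\rho)^\kappa\big]^{1-\theta}\le\bar\rho t+2S(\rho/\bar\rho)^\kappa .$$
The claim follows because $\rho_0+\bar\rho\le7/8$. $\square$

*Proof of Thm. 2.3.* Put $\tilde z_n=z_n-z_n^{\sf P}$ and $w_n=z_n^{\sf P}-\alpha\bar\Psi^{(n)}(z_n^{\sf P};u_n^{\sf P})$. By stability, the projection of $w_n$ onto $\mathcal U^{(n)}\times\mathbb R_+^M$ is $z_n^{\sf P}$.

The projection onto $\mathcal H^{(n)}$ subtracts a common nonnegative number from all coordinates before taking positive parts. Applied to the dual part of $w_n$, it therefore lowers the coordinates of $\lambda_n^{\sf P}$ by a total of at most $\varepsilon_{\mathcal H}$. Since projections are nonexpansive,
$$\|\tilde z_{n+1}\|\le\|Y_n\|+\varepsilon_{\mathcal H}+\psi,\qquad Y_n:=z_n-\alpha\widehat\Psi_n-w_n .$$

Lemma 2.1(i) and the bound on $\alpha$ give
$$\big\|\tilde z_n-\alpha[\bar\Psi^{(n)}(z_n;u_n^{\sf P})-\bar\Psi^{(n)}(z_n^{\sf P};u_n^{\sf P})]\big\|\le\sqrt{1-2\alpha\mu_\Psi+\alpha^2L_z^2}\,\|\tilde z_n\|\le\big(1-\tfrac{15}{16}\alpha\mu_\Psi\big)\|\tilde z_n\|.$$
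Let $\omega=\alpha\mu_\Psi/16$, $\beta'=\beta+b_m\varepsilon_m$ and $V=\sigma_\Psi+b_m\varepsilon_m$. By Lemmas 2.1(ii) and 2.2,
$$\|\mathsf E[Y_n\mid\mathcal F_n]\|\le(1-\omega)\|\tilde z_n\|+\alpha\beta',$$
and the conditional variance of $Y_n$ is at most $\alpha^2V^2$. Hence
$$\|\tilde z_{n+1}\|_2\le\sqrt{\big[(1-\omega)\|\tilde z_n\|_2+\alpha\beta'\big]^2+\alpha^2V^2}+\varepsilon_{\mathcal H}+\psi .$$

Put $v=\alpha V/\sqrt\omega$. If $\|\tilde z_n\|_2\le x+v$ with $x\ge0$, the square root is at most
$$(1-\omega)x+\alpha\beta'+v\sqrt{(1-\omega)^2+\omega}\le(1-\omega)x+\alpha\beta'+v .$$
By induction,
$$\|\tilde z_n\|_2\le(1-\omega)^n\|\tilde z_0\|_2+v+(\alpha\beta'+\varepsilon_{\mathcal H}+\psi)/\omega,$$
which is (5). $\square$

We turn to the lower bounds, in the setting of Section 2.3. Throughout, $g_y=0$ and $\mathcal U^{(n)}=\mathcal U$ is the centered ball of radius $4S$. Both constructions use the following rare event.

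**Lemma 4.1.** *Let $0<h\le H$ and $K\ge1$, and let $X$ be a $K$-Lipschitz map with $\|X\|\le1$. Define $s\in(0,1)$, $R$ and $a$ by*
$$s^{1/p+1/q-1}=\frac{h\sigma L}{K\mu},\qquad R=\sigma s^{-1/q},\qquad a=\frac{hsR^2}{\mu}.$$
*Then $a=\frac{h\sigma^2}\mu\big(\frac{h\sigma L}{K\mu}\big)^\kappa\le S$. If $\gamma\sim\mathrm{Bernoulli}(s)$, the map*
$$\nu(u,\gamma)=\gamma R\,X(u/a)$$
*satisfies (2) and $\|\nu(u,\gamma)\|_q\le\sigma$. For $p=1$, these two properties persist if $s$ is decreased while $R$ is kept fixed and $a=hsR^2/\mu$.*

*Proof.* We have $sR^2=\sigma^2s^{1-2/q}$ and $\kappa=(1-2/q)/(1/p+1/q-1)$, which gives the formula for $a$. Next, $\|\nu\|_q\le s^{1/q}R=\sigma$. The Lipschitz constant in (2) is at most
$$\frac{s^{1/p}RK}{a}=\frac{s^{1/p-1}K\mu}{hR}=L .$$
For $p=1$ and fixed $R$, the middle expression does not depend on $s$. $\square$

*Proof of Thm. 2.4.* Let $T=\lceil2a/\psi\rceil$ and $\delta=\min\{\frac12,\frac{\sigma}{2a},\frac{\varepsilon_m}{4aT}\}$. Write $\operatorname{sat}$ for the projection onto $[-1,1]$. Apply Lemma 4.1 with $h=H/12$, $K=1$ and
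$$X(x)=\sqrt{\big(2+(1-\delta)\operatorname{sat}x\big)/3}.$$
This produces the stated value of $a$. Take $y=(u+r_n,\Phi)$, $g_u=\mu au$, and $M$ identical constraint functions
$$g_i(y)=\frac{L_g}2y_2^2-\frac\mu{\sqrt M}(y_1+3a).$$
The first output is measured with additive i.i.d. noise $\xi_n$, uniform on $[-\varepsilon_m,\varepsilon_m]$. The second is measured exactly. The disturbance will be $r_n=-2\delta t_n$ with $|t_n|\le a$, so that $|r_n|\le\sigma$.

Freeze the distribution at $u^\circ$. Since $HsR^2=12\mu a$,
$$\mathsf E[g_i]=\frac\mu{\sqrt M}(a+2v-u),\qquad v:=(1-\delta)\,a\operatorname{sat}(u^\circ/a)+\delta t_n\in[-a,a].$$
The field $\bar\Psi^{(n)}(\cdot\,;u^\circ)$ vanishes at $u=v$, $\lambda=(a+v)\mathbf 1/\sqrt M\ge0$. This point is therefore $\mathcal R^{(n)}(u^\circ)$. The map $u^\circ\mapsto v$ is a contraction with fixed point $t_n$, so the unique stable point is
$$z_n^{\sf P}=\big(t_n,\ (a+t_n)\mathbf 1/\sqrt M\big).$$
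Its multipliers sum to at most $2\sqrt Ma$, and $u=4a$ is strictly feasible. The field depends on $\Phi$ only through the terms $L_g\Phi^2/2$, so $L_0=0$ is allowed. The instance is admissible.

Divide time into blocks of length $2T$. In each block, let $t_n$ move linearly from $0$ to $\pm a$ and back, with independent fair signs. The stable point moves by $\sqrt2a/T\le\psi$ per step.

Let $n$ be the midpoint of a block. Condition on the controller's randomness, on $\{\gamma_k\}$, and on all earlier blocks. Then $u_n$ is a function of the variables $r_k+\xi_k$ observed in the current block, and at most $T$ of these have $r_k\ne0$. Changing the sign of the block changes their joint law by at most $T\cdot2\delta a/\varepsilon_m\le1/2$ in total variation.

The two laws thus have a common part of mass at least $1/2$. Since $\frac12[(u-a)^2+(u+a)^2]\ge a^2$, we obtain $\mathsf E|u_n-t_n|^2\ge a^2/2$ at every midpoint. The errors are uniformly bounded, so the reverse Fatou lemma gives
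$$\mathsf E\Big[\limsup_{n\to\infty}\mathsf E\big[|u_n-t_n|^2\mid\text{signs}\big]\Big]\ge a^2/2 .$$
Some deterministic sign sequence therefore has the required property. $\square$

For Thm. 2.5 we hide a long path among nearly orthogonal vectors. Fix a set $\mathcal C\subset\{\pm1/\sqrt M\}^M$ of size $P=\lfloor e^{M/40000}\rfloor$ such that
$$|\langle e,e'\rangle|\le0.01\qquad\text{for distinct }e,e'\in\mathcal C .$$
Such a set exists by a union bound, because two independent random sign vectors violate the inequality with probability at most $2e^{-M/20000}$. Fix $e_0\in\mathcal C$.

Call $e\in\mathcal C$ *active* at $x$ if $\|x\|\le2$ and $\langle x,e\rangle>1/4$. If $k$ vectors are active, pairing $x$ with their sum gives $k/4\le2\sqrt{k+0.01k^2}$. Hence fewer than $200$ vectors are active at any point.

For $e\in\mathcal C$, put $\chi_e(w)=(4\langle w,e\rangle-3\|w\|)_+^2$. Define $Q:\mathbb R^M\times\mathbb R^M\times\mathbb R\to\mathbb R^M$ by
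$$Q(w,w',w'')=\sum_{e\in\mathcal C}\big[\chi_e(w)+\chi_e(w')\big](e-e_0).$$
This map is positively homogeneous of degree two. For $t\ge0$ and $e'\in\mathcal C$, the value $\chi_e(te')$ is $t^2$ if $e'=e$, and $0$ otherwise.

The open convex cones $\{\chi_e>0\}$ are disjoint, since $\|e+e'\|<3/2$ for $e\ne e'$. On its cone, the Hessian of $\chi_e$ has norm at most $2\cdot7^2+6=104$. Its gradient is continuous and vanishes off the cone. The coordinates of $e-e_0$ are at most $2/\sqrt M$ in absolute value, so
$$\nabla Q_i\ \text{ is }\ (208/\sqrt M)\text{-Lipschitz for each }i.\tag{7}$$

**Lemma 4.2.** *There is a universal $K\ge1$ with the following property. To each sequence $e_0,\dots,e_\ell$ of distinct elements of $\mathcal C$, with $\ell\ge1$, one can assign a map $X:\mathbb R^M\to\mathbb R^{2M+1}$ such that, with $f=e_0+Q\circ X$:*

(i) *$X$ and $f$ are $K$-Lipschitz, $\|X\|\equiv1$, and $f$ takes values in the convex hull of $\mathcal C$.*

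(ii) *$f(e_\ell)=e_\ell$, and $\|f(x)-x\|\ge\min\{0.01,\|x-e_\ell\|\}$ for all $x$.*

(iii) *If $0\le k\le\ell-2$ and no $e_i$ with $i>k$ is active at $x$, then $X(x)$ is unchanged when the sequence is truncated to $e_0,\dots,e_{k+2}$.*

*Proof.* Let $\Gamma$ be the polygonal path through $e_0,\dots,e_\ell$, and let $\Delta(x)=\operatorname{dist}(x,\Gamma)$. Suppose that $\Delta(x)<0.04$, and let $[e_j,e_{j+1}]$ be a nearest segment. Then
$$\max\{\langle x,e_j\rangle,\langle x,e_{j+1}\rangle\}>0.45,\qquad\langle x,e_i\rangle<0.05\quad\text{for }i\notin\{j,j+1\}.\tag{8}$$
With $p_i(x)=(\langle x,e_i\rangle-\frac14)_+$, the position
$$t(x)=\frac{\sum_ii\,p_i(x)}{\sum_ip_i(x)}$$
is well defined and lies in $[j,j+1]$. Near $x$ it equals $j+p_{j+1}/(p_j+p_{j+1})$, with denominator larger than $1/5$. So $t$ is locally $5$-Lipschitz on $\{\Delta<0.04\}$.

We use two continuous functions of $\Delta$:

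- the shift $\zeta$ equals $2$ for $\Delta\le0.01$, equals $-2$ for $\Delta\ge0.02$, and is affine in between;
- the angle $\varphi$ equals $0$ for $\Delta\le0.02$, equals $\pi/2$ for $\Delta\ge0.03$, and is affine in between.

Let $\tau(x)$ be the projection of $t(x)+\zeta$ onto $[0,\ell]$. Put $w_i=\cos(\frac\pi2(\tau-i))$ if $|\tau-i|<1$, and $w_i=0$ otherwise. At most two consecutive weights are nonzero, and $\sum_iw_i^2=1$. On $\{\Delta<0.04\}$ define
$$X=\Big(\cos\varphi\sum_{i\text{ even}}w_ie_i,\ \ \cos\varphi\sum_{i\text{ odd}}w_ie_i,\ \ \sin\varphi\Big),$$
and on $\{\Delta>0.03\}$ define $X=(0,0,1)$. The definitions agree on the overlap. Each of the two sums has at most one nonzero term, so $\|X\|=1$ and
$$f=\cos^2\!\varphi\sum_iw_i^2e_i+\sin^2\!\varphi\;e_0 .$$
On each of the two open sets, $X$ and $f$ are locally Lipschitz with a universal constant. The sets cover $\mathbb R^M$, which proves (i).

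For (ii) there are four cases.

1. If $0.01\le\Delta\le0.02$ or $\Delta\ge0.03$, then $f(x)\in\Gamma$. Hence $\|f(x)-x\|\ge\Delta\ge0.01$.
2. Let $0.02<\Delta<0.03$. If $j\le1$, then $\tau=0$ and $f(x)=e_0\in\Gamma$, as in case 1. If $j\ge2$, then $f(x)$ is a convex combination of $e_0,e_{j-2},e_{j-1}$. Its inner products with $e_j$ and $e_{j+1}$ are at most $0.01$, so (8) gives $\|f(x)-x\|>0.44$.
3. If $\Delta<0.01$ and $j\le\ell-2$, then $f(x)$ is a convex combination of vectors $e_i$ with $i\ge j+2$. Again (8) gives $\|f(x)-x\|>0.44$.
4. If $\Delta<0.01$ and $j=\ell-1$, then $f(x)=e_\ell$. This case includes $x=e_\ell$.

For (iii), if $\Delta(x)\ge0.03$, then both maps equal $(0,0,1)$ at $x$. Otherwise $\|x\|\le2$, and by (8) a nearest segment has an active endpoint. Thus $j\le k$, and this segment belongs to the truncated path. Moreover $p_i(x)=0$ for $i>k$. Truncation therefore changes neither $\Delta(x)$ nor $t(x)$. Since $t(x)+\zeta\le k+2$, it does not change $\tau(x)$ either. $\square$

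*Proof of Thm. 2.5.* We first realize $f$ through an admissible instance. Let $J=208/\sqrt M$, and apply Lemma 4.1 to the map $X$ of Lemma 4.2 with $h=L_g/(4J)=H/832$. This gives $a\ge cS(c\rho)^\kappa$. Take $y=(u,\Phi)$ with $u\in\mathbb R^M$, and set $g_u=\mu a\mathbf 1^\top u/\sqrt M$ and
$$g_i(u,\Phi)=-\mu u_i+\frac{L_g}4\big(\|\Phi\|^2-sR^2\big)+\frac{L_g}{2J}Q_i(\Phi)+\mu a\Big(2(e_0)_i+\frac1{\sqrt M}\Big).$$
By (7), $g_i$ is convex and has an $L_g$-Lipschitz gradient. Its gradient in $\Phi$ vanishes at $\Phi=0$, and the primal block of $\Psi$ does not involve $\Phi$. So $L_0=0$ is allowed. Only $\mathcal D$ depends on $e_1,\dots,e_\ell$.

Freeze the distribution at $u^\circ$ and put $v=af(u^\circ/a)$. Using $\|X\|=1$, the homogeneity of $Q$, and $L_gsR^2/(2J)=2\mu a$, we obtain
$$\mathsf E[g_i]=\mu\big(2v_i-u_i+a/\sqrt M\big).$$
Consequently
$$\bar\Psi(z;u^\circ)=\mu\Big(u-\lambda+\frac{a\mathbf 1}{\sqrt M},\ \ \lambda+u-2v-\frac{a\mathbf 1}{\sqrt M}\Big).$$
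This vanishes at $u=v$, $\lambda=v+a\mathbf 1/\sqrt M$. By Lemma 4.2(i), $|v_i|\le a/\sqrt M$. Hence this point lies in $\mathcal Z$, and $u=4a\mathbf 1/\sqrt M$ is strictly feasible. We conclude that
$$\mathcal R_u(u^\circ)=af(u^\circ/a).\tag{9}$$
By Lemma 4.2(ii), the stable point is unique and $u^{\sf P}=ae_\ell$. The instance is admissible.

Next we show that the end of the path stays hidden. Let $N=\lfloor e^{cM}\rfloor$ and $\ell=2N+1$. Draw $e_1,\dots,e_\ell$ uniformly without replacement from $\mathcal C\setminus\{e_0\}$. Revealing $\mathcal D(u)$ amounts to revealing $X(u/a)$.

Fix the controller's randomness. Consider a simulated run in which deployment $n=0,\dots,N-1$ is answered using the truncated sequence $e_0,\dots,e_{2n+2}$. In this run, $x_n=u_n/a$ is a function of $e_0,\dots,e_{2n}$. Given these vectors, each $e_i$ with $i>2n$ is uniform on at least $P-\ell$ vectors, of which fewer than $200$ are active at $x_n$. The probability that some $e_i$ with $i>2n$ is active at $x_n$, for some $n\le N$, is thus at most
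$$\frac{200\,\ell\,(N+1)}{P-\ell}\le e^{-cM},$$
provided that $c\le10^{-6}$ and $M_0$ is large enough.

Outside this event, Lemma 4.2(iii) and induction on $n$ show that the simulated and true inputs agree up to time $N$. Moreover, $e_\ell$ is inactive at each $x_n$, which implies $\|x_n-e_\ell\|\ge3/4$. Lemma 4.2(ii) and (9) then give both inequalities of the theorem. Averaging over the controller's randomness, some fixed sequence $e_1,\dots,e_\ell$ attains the stated probability. This proves (i).

For (ii), keep $f$ and replace $X$ and $Q$ by
$$X'=\tfrac13\Big(1,\ f-e_0,\ \sqrt{8-\|f-e_0\|^2}\Big),\qquad Q_i'(w_0,\dots,w_{M+1})=9w_0w_i .$$
Since $\|f-e_0\|\le2$, the map $X'$ is Lipschitz with a universal constant. It has unit norm, satisfies $f=e_0+Q'\circ X'$, and inherits Lemma 4.2(iii). The preceding proof now applies with $J=9$ and $h=L_g/36$, and each $g_i$ is a convex quadratic. $\square$

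*Proof of Corollary 2.6.* (i) In (6), split according to whether $A\le2R$. If $A>2R$, the larger of $\|\Phi\|$ and $\|\Phi'\|$ exceeds $R$, and $AB\le4\max\{\|\Phi\|,\|\Phi'\|\}^2$. Therefore
$$\tfrac H2\mathsf E[AB]\le HRLt+4H\mathcal T(R).$$
With $R=R_*/8$, this proves Lemma 2.2 with $\beta=4H\mathcal T(R_*/8)$. The proof of Thm. 2.3 then gives the floor $16\beta/\mu_\Psi$.

(ii) In the proofs of Thms. 2.4 and 2.5(i), $KH/h$ is a universal constant. Let $C$ be the larger of the two values. For $p=1$, Lemma 4.1 gives $R=(KH/h)R_*\le CR_*$, and its last assertion permits every $s\le(\rho/C)^q$. The resulting radius $a=hsR^2/\mu$ lies between $sHR_*^2/\mu$ and $S$. The two proofs use only this relation between $a$, $s$ and $R$, together with $a\le S$, so they apply unchanged. $\square$

## 5 Conclusions

For smooth convex constraints and bounded moments of order $q\ge4$, a small $W_p$ sensitivity guarantees tracking without a floor exactly when $1/p+1/q\le1$. In the setting of [1], the critical order is $4/3$. Below it, and for $\mu=\eta$, the algorithm of [1] attains the optimal worst-case floor up to a factor depending only on $p$ and $q$. Improving on that floor by more than such a factor can require exponentially many deployments, even with perfect feedback. The universal constants were not optimized, and moments of order below four were not considered.
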